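# Borrowing From the Far Future: Removing the Double Sampling Error Floor in Model-free Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased stochastic gradient descent (SGD) for Bellman residual minimization needs two independent successors of each state, while a trajectory supplies one. The borrowing from the future (BFF) algorithm builds the second successor from the next increment. Zhu, Izzo and Ying compared BFF with unbiased SGD in a diffusion model of training, with an error floor of first order in the time step $\epsilon$. This paper lowers that floor and then removes it. Borrowing from the next step with the same action gives an error $O(\epsilon^2)$ at all times, also on unbounded parameter domains. Combining more distant increments with adaptively chosen signs gives an error that vanishes at fixed $\epsilon$. For a $C^k$ drift of $d$ variables, periodic in the state, $N$ training transitions and $T\gtrsim N\log N$ future steps, the whole sequence of actual iterates is within total variation $\tilde O(\sqrt{N\epsilon}\,T^{-k/d})$ of unbiased training. This holds for every approximator and optimizer, and the rate is optimal up to logarithms.

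## 1 Introduction

**Background.** Bellman residual minimization (BRM) [2] turns the Bellman equation into an optimization problem, which makes it attractive when the value function is approximated nonlinearly. Its gradient contains a product of two conditional expectations. An unbiased estimate therefore uses two independent next states. The resulting algorithm, uncorrelated sampling (US), cannot be run without a simulator.

BFF replaces the missing sample by $s_m+(s_{m+2}-s_{m+1})$. It was proposed for state values in [19] and extended to $Q$-evaluation and $Q$-control in [20]. The main theorem of [20] models both algorithms by diffusions with learning rate $\eta$. For the difference $\hat d$ of their parameter densities, it states
$$
\|\hat d(t)\|_*\le C_1e^{-C_2t}+O\Big(\epsilon\sqrt{\mathbb E[\delta_*^2]}\,\eta^{C_3}\Big)\sqrt{1-e^{-C_2t}},\tag{1}
$$
where $\mathbb E[\delta_*^2]$ is the least mean squared residual. The first term does not shrink with $\epsilon$, and the second does not shrink with more data. The bound concerns the diffusion model rather than the iterates. It also needs a compact parameter domain, whose removal is left open in [20].

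**Contributions.** We keep the dynamics of [20], assume an exploring behavior policy, and introduce two borrowing rules, *matched BFF* and *signed BFF*. Neither uses the drift, the noise covariance or $\epsilon$.

1. We replace (1) by a bound in which both terms are proportional to the one-step error, with no compactness assumption (Theorem 3.3). That error is $O(\epsilon)$ for BFF, $O(\epsilon^2)$ for matched BFF, and $\tilde O(\sqrt\epsilon\,T^{-k/d})$ for signed BFF.
2. Our main result dispenses with the diffusion model. For signed BFF it bounds the total variation distance between complete training runs, with no assumption on the loss, the approximator or the learning rate (Theorem 3.5).
3. We prove corresponding lower bounds. A short look-ahead cannot beat the one-step order $\epsilon^2$ (Proposition 3.2), and no rule improves the main result by more than logarithms (Theorem 3.6). The floor of the original BFF is real, and the factor $\eta^{C_3}$ in (1) cannot hold as $\eta\to0$ (Proposition 3.4).

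## 2 Models and key ideas

### 2.1 Continuous state space

Write $x_n=(s_n,a_n)\in\mathbb R^{d_s}\times\mathbb A$. The observed trajectory follows
$$
\Delta s_n:=s_{n+1}-s_n=\mu(x_n)\epsilon+\sqrt\epsilon\,\sigma Z_n,\qquad Z_n\sim N(0,I),\tag{2}
$$
where $\epsilon\in(0,1]$ and $\sigma$ is an unknown invertible matrix. The noise $Z_n$ is independent of the history $\mathcal F_n$ generated by $x_0,\dots,x_n$. The action space is either finite ($d_a=0$) or a box, normalized to $[0,2\pi)^{d_a}$. Put $d=d_s+d_a$. We assume throughout:

- **(A1)** For an integer $k\ge1$, the drift $\mu$ is $C^k$ in its $d$ continuous variables, with derivatives of orders $0,\dots,k$ bounded by $B$.
- **(A2)** Actions follow a fixed behavior policy whose density, relative to the uniform law on $\mathbb A$, lies in $[1/B,B]$.

The *periodic case* is the one where $\mu$ is $2\pi$-periodic in each state coordinate, as in the circle examples of [20]. Increments are still observed in $\mathbb R^{d_s}$. Unless stated otherwise, the positive constants $C,c$ depend only on $d_s,\mathbb A,k,B,\sigma$.

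**$Q$-evaluation and $Q$-control.** Let
$$
j(s,a,s';\theta)=r(s',s,a)+\gamma V(s';\theta)-Q(s,a;\theta).
$$
Here $V(s;\theta)=\int Q(s,a;\theta)\pi(a|s)\,da$ for evaluation and $V(s;\theta)=\max_aQ(s,a;\theta)$ for control. The Bellman residual is $\delta=\mathbb E[j\mid s,a]$. BRM minimizes $J=\frac12\mathbb E[\delta^2]$, and US does so with the gradient estimate
$$
F=j(x_m,s_{m+1};\theta)\,\nabla_\theta j(x_m,s'_{m+1};\theta).
$$
Its training data are $\mathcal D=(x_m,s_{m+1},s'_{m+1})_{0\le m<N}$. Given the trajectory, the $s'_{m+1}$ are independent draws from the transition laws at the points $x_m$.

A *borrowing rule with look-ahead $T$* reads $x_0,\dots,x_{N+T}$ and outputs substitutes $\hat s_{m+1}$ for the $s'_{m+1}$, possibly at random. We denote the resulting data and gradient by $\hat{\mathcal D}$ and $\hat F$. BFF is the rule $\hat s_{m+1}=s_m+\Delta s_{m+1}$.

### 2.2 Two borrowing rules

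**Matched BFF.** The first-order error of BFF arises because $a_{m+1}$ may differ from $a_m$. For finite $\mathbb A$, we wait until the action recurs:
$$
\hat s_{m+1}=s_m+\Delta s_n,\qquad n=\min\{i>m:a_i=a_m\}.
$$
By (A2), the expected wait is bounded.

**Signed BFF.** Divide the continuous variables into half-open cubes of side $\ell$, with $2\pi/\ell$ an integer. A *cell* is such a cube, paired with one action when $\mathbb A$ is finite. In the periodic case, cells differing by a period are identified. Let $u(x)\in[0,1)^d$ be the rescaled position of $x$ in its cell. Set
$$
\phi(x)=D^{-1/2}\big(u(x)^\alpha\big)_{|\alpha|<k},
$$
where $D$ is the number of monomials, so that $|\phi|\le1$. Define $h>0$ by letting $8h^2$ be the least eigenvalue of $\int_{[0,1)^d}\phi\phi^\top du$, and put $q=\sqrt{1-h^2}$. These numbers depend only on $d$ and $k$, and $h^2\le1/8$.

> **Algorithm 1: Signed BFF**
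>
> **Require:** cell side $\ell$, number of increments $L$, look-ahead $T$.
>
> 1. For $m<N$, set $l_m\leftarrow0$, $R_m\leftarrow\phi(x_m)$, $Y_m\leftarrow0$. Call $m$ *unfinished* while $l_m<L$.
> 2. For $n=N,\dots,N+T-1$:
>    - Let $m$ be the least unfinished index with $x_m$ in the cell of $x_n$. If there is none, skip step $n$.
>    - Set $w\leftarrow hq^{l_m}\operatorname{sgn}\langle R_m,\phi(x_n)\rangle$, with $\operatorname{sgn}0=1$.
>    - If $|R_m-w\phi(x_n)|\le q^{l_m+1}$, *accept* the step: $R_m\leftarrow R_m-w\phi(x_n)$, $\;Y_m\leftarrow Y_m+w\Delta s_n$, $\;l_m\leftarrow l_m+1$.
> 3. Output $\hat s_{m+1}=s_m+Y_m+q^{L/2}\zeta_m$, with independent $\zeta_m\sim N(0,I)$.

The algorithm reads the future once and stores $O(N)$ numbers.

**Why signed BFF works.** Interpolation weights fitted after seeing the whole trajectory would depend on its noise, because each increment determines later positions. In Algorithm 1, each sign is fixed before the increment it multiplies is drawn, so the signed noises remain independent Gaussians. The squared weights add up to $1-q^{2L}$, which gives the right covariance without knowing $\sigma$.

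Meanwhile, the signs force $|R_m|\le q^{l_m}$. The weights thus reproduce polynomials of degree below $k$ up to an exponentially small error, which gives the right mean. The final small perturbation hides the leftover $R_m$.

### 2.3 Related work

The closest works are [19] and [20]; we refer to their arXiv versions. Without actions, and allowing state-dependent diffusion, [19] obtains an $O(\epsilon^2)$ bias in the loss. On bounded domains it also gives a density bound that has no transient term and is of first order in $\epsilon$. Matched BFF carries the cancellation behind that bias over to action values. The proof of Theorem 3.3 refines the weighted energy method of these two papers.

Compositional and primal-dual methods [18, 7] avoid double sampling by changing the optimization dynamics, and do not aim to reproduce US. Reusing nearby transitions underlies model-free Monte Carlo [10] and nearest-neighbor resampling [11], whose guarantees concern estimates of policy values.

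Rates of the form $n^{1/2-k/d}$ are familiar from the asymptotic equivalence of regression and white noise [4, 15]; see [12] for autoregression. Generating new samples without learning their law is the subject of sample amplification [1]. Here the samples must be produced at prescribed points, from dependent data with unknown covariance.

Algorithm 1 combines three known ideas: predictable weights for adaptive data [13, 9], greedy vector balancing [17], and expansions with geometric weights [8]. Proposition 3.2 was suggested by the classical fact that a mixture of Brownian motions with opposite drifts is again a diffusion [16].

## 3 Theoretical results

In the periodic case, signed BFF is run with
$$
2\pi/\ell=\big\lceil(T/\log^3T)^{1/d}\big\rceil,\qquad L=\big\lceil4(k+2)h^{-2}\log T\big\rceil.\tag{3}
$$
We require $T\ge3$ and, for a sufficiently large constant $C_0$,
$$
T\ge C_0\big(N\log T+\epsilon^{-1-d_s/2}\log^3T\big).\tag{4}
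$$
The resulting accuracy is
$$
\varrho_T=\sqrt{\epsilon\log T}\,\big(\log^3T/T\big)^{k/d}.
$$
We write $\mathrm{TV}$ for the total variation distance between laws.

### 3.1 Differences at each step

Define the one-step error of a rule by
$$
\kappa=\max_{m<N}\ \sup_\Phi\big|\mathbb E\Phi(x_m,s_{m+1},\hat s_{m+1})-\mathbb E\Phi(x_m,s_{m+1},s'_{m+1})\big|.
$$
The supremum is over functions that are $C^2$ in the last two arguments, with partial derivatives of orders $0,1,2$ in those arguments bounded by one. For smooth $F$, this controls the errors in both the mean and the covariance of the gradient.

**Lemma 3.1.**

1. BFF has $\kappa\le C\epsilon$.
2. If $\mathbb A$ is finite and $k\ge2$, matched BFF has $\kappa\le C\epsilon^2$.
3. In the periodic case, under (3) and (4), signed BFF has $\kappa\le C\varrho_T$.

Appendix A proves the lemma and extends its third part. The second part survives if the wait is cut off after $C\log(2/\epsilon)$ steps, since a longer wait has probability at most $\epsilon^2$. Much longer windows do no better, even for analytic drifts.

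**Proposition 3.2.** Let $d_s=N=|\mathbb A|=1$ and $s_0=0$. There is an absolute constant $c>0$ such that, if $T+1\le c\epsilon^{-1/2}$, every borrowing rule has $\kappa\ge c\epsilon^2$ in one of the three models
$$
\big(\mu(s),\sigma^2\big)=(\sin s,\,1),\qquad \big(\mu(s),\sigma^2\big)=\Big(\pm\frac1{1+\epsilon},\,\frac1{1+\epsilon}\Big).
$$

The proof is in Appendix C.1. This obstruction is the reason signed BFF looks far ahead.

### 3.2 Differences of density evolutions

We first work in the diffusion model [14] used in [20]. The mean $\mathbb E$ and covariance $\mathbb V$ now include a uniform choice of $m<N$. The density of US solves
$$
\partial_tp=\nabla\cdot\Big[\mathbb E[F]\,p+\frac\eta2\nabla\cdot(\mathbb V[F]\,p)\Big],\tag{5}
$$
and $\hat p$ solves the same equation with $\hat F$ and the same initial density. The domain $\Omega$ is either $\mathbb R^{d_\theta}$, or bounded and smooth with no flux through its boundary.

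As in [20], $\mathbb E[F]=\nabla J$ and we take $\mathbb V[F]=\xi I$. Put
$$
\beta=\frac2{\eta\xi},\qquad p^\infty=\frac{e^{-\beta J}}{\int e^{-\beta J}},\qquad \hat d=p-\hat p,\qquad \|f\|_*^2=\int \frac{f^2}{p^\infty}.
$$
Assume $J\in C^2$, $\|p(0)\|_*<\infty$, and the following for some $K\ge1$ and $\lambda>0$.

- **(B1)** The Poincaré inequality $\lambda\operatorname{Var}_{p^\infty}(f)\le\int|\nabla f|^2p^\infty$ holds.
- **(B2)** Either $|\nabla J|\le K$, or $\Omega=\mathbb R^{d_\theta}$ and $\Delta J\le K(1+|\nabla J|^2)$.
- **(B3)** The gradient noise $G=F-\nabla J$ and its derivative $\nabla_\theta G$ are $C^2$ in the two next states, with derivatives of orders $0,1,2$ in those states bounded by $K$.

**Theorem 3.3.** There is a constant $C$, depending only on $K,\xi,d_s,d_\theta$, with the following property. If $\beta\ge4K$ and $\chi:=C\kappa(1+\beta/\sqrt\lambda)\le1/6$, then for all $t\ge0$,
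$$
\|\hat d(t)\|_*\le2\chi\Big(\|p(0)-p^\infty\|_*\,e^{-\lambda t/(2\beta)}+\sqrt{1-e^{-\lambda t/\beta}}\Big).\tag{6}
$$

The proof is in Appendix B. At a fixed learning rate, Lemma 3.1 turns (6) into the following bounds.

| Rule | Look-ahead | Density error, uniformly in $t$ |
|---|---|---|
| BFF | one step | $O(\epsilon)$ |
| Matched BFF | $O(1)$ steps on average | $O(\epsilon^2)$ |
| Signed BFF | $T$ steps for the whole data set | $O(\varrho_T)$ |

Unlike (1), the bound (6) does not improve as $\eta\to0$. No correct bound for BFF can.

**Proposition 3.4.** For every $\epsilon\in(0,1]$, there is a smooth $Q$-evaluation problem on a compact parameter interval, with $\mathbb V[F]\equiv1$ and a unique nondegenerate minimizer, for which BFF satisfies
$$
\liminf_{\eta\to0}\ \liminf_{t\to\infty}\|\hat d(t)\|_*\ge2.
$$

The example is in Appendix C.2. The factor $\eta^{C_3}$ enters (1) because Lemma B.1 of [20] estimates an unnormalized Gibbs integral and is later applied to the normalized density $p^\infty$.

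### 3.3 Differences of the actual iterates

A *training procedure* is any measurable, possibly randomized, map from a data set to a sequence $(\theta_i)_{i\ge0}$. This covers SGD and Adam with arbitrary learning rates, minibatches and unlimited replay. It also covers ReLU networks and the maximum in $Q$-control. Assumptions (B1)–(B3) are not used here.

**Theorem 3.5 (main result).** Let $(\theta_i)$ and $(\hat\theta_i)$ be the outputs of one training procedure on the US data and on the signed BFF data, respectively.

1. In the periodic case, under (3) and (4),
$$
\mathrm{TV}\big((\hat\theta_i)_{i\ge0},(\theta_i)_{i\ge0}\big)\le\mathrm{TV}(\hat{\mathcal D},\mathcal D)\le C\sqrt{N\epsilon\log T}\,\Big(\frac{\log^3T}{T}\Big)^{k/d}.\tag{7}
$$
2. Without periodicity, suppose that the trajectory almost surely visits a fixed bounded set infinitely often. Then, for any $N$ and $\epsilon$, both distances can be made arbitrarily small by the choice of $\ell$, $L$ and $T$.

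The proof is in Appendix A. Every probabilistic guarantee for US on $\mathcal D$ therefore transfers to signed BFF, with (7) added to its failure probability. If $k>d/2$, a look-ahead of order $N\log N$ already gives the error $\tilde O(\sqrt\epsilon\,N^{1/2-k/d})$. This tends to zero even when $\epsilon=1$ and the best residual is large.

**Theorem 3.6.** Let $\sigma=I$, let the behavior policy be uniform, and let $s_0$ be uniform on $[0,2\pi)^{d_s}$. Suppose $T\ge\epsilon^{-1-d_s/2}$. For every borrowing rule there is a periodic drift satisfying (A1) with $B=1$ such that
$$
\mathrm{TV}(\hat{\mathcal D},\mathcal D)\ge c\min\big\{1,\sqrt{N\epsilon}\,T^{-k/d}\big\}.
$$

The proof is in Appendix C.3. A training procedure may simply record its input. Hence, among guarantees valid for all procedures, (7) is optimal in $N$, $T$ and $\epsilon$ up to powers of $\log T$.

## 4 Conclusion

The first-order error of BFF comes from the choice of the borrowed increment. Matching actions attains the best one-step order available from a short window. Signed combinations of distant increments reproduce the law of unbiased training at a nearly optimal rate.

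The analysis relies on Gaussian noise with constant covariance and on a fixed behavior policy. Its constants are not optimized and can be large when $d$ or $k$ is large. We have not tested the rules numerically.

## Appendices

### A Extension and proof of Lemma 3.1, and proof of Theorem 3.5

#### A.1 BFF and matched BFF

Both rules borrow $\Delta s_n$ at a stopping time $n>m$. Since $Z_n$ is independent of $\mathcal F_n\supseteq\mathcal F_{m+1}$, the point $s'=s_m+\epsilon\mu(x_m)+\sqrt\epsilon\sigma Z_n$ is an exact second sample. Moreover,
$$
\hat s_{m+1}=s'+\epsilon g,\qquad g=\mu(x_n)-\mu(x_m).
$$
The boundedness of $g$ proves part 1.

For matched BFF, $n-m$ has geometric tails given $\mathcal F_m$. Optional stopping gives $\mathbb E|s_n-s_m|^2\le C\epsilon$, so $\mathbb E|g|^2\le C\epsilon$. Write
$$
g=\sum_{m\le i<n}\big[\mu(s_{i+1},a_m)-\mu(s_i,a_m)\big].
$$
As $k\ge2$, the $i$-th term has conditional mean $O(\epsilon)$ given $\mathcal F_i$. Thus $|\mathbb E[g\mid\mathcal F_m]|\le C\epsilon$. By Taylor's formula,
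$$
\begin{aligned}
\Phi(x_m,s_{m+1},s'+\epsilon g)-\Phi(x_m,s_{m+1},s')
={}&\epsilon\nabla_{s'}\Phi(x_m,s_m,s_m)\cdot g\\
&+O\big(\epsilon|g|\,(|\Delta s_m|+|s'-s_m|+\epsilon|g|)\big).
\end{aligned}
$$
The first term has mean $O(\epsilon^2)$ by conditioning on $\mathcal F_m$, and the second by Cauchy–Schwarz. This proves part 2. ∎

#### A.2 Accuracy of signed BFF

Let $\mathcal U$ be the event that some index is unfinished when Algorithm 1 stops. A subscript $I$ restricts a data set to the indices in $I$.

**Lemma A.1.** For all $\ell,L,T$ and every fixed $I\subseteq\{0,\dots,N-1\}$,
$$
\mathrm{TV}(\hat{\mathcal D}_I,\mathcal D_I)\le C\sqrt{|I|}\,\Big(\sqrt{\epsilon L}\,\ell^k+\frac{q^{L/2}}\epsilon\Big)+\mathbb P(\mathcal U).
$$

*Proof.* The decision to accept step $n$, its recipient and its weight are all $\mathcal F_n$-measurable.

*Step 1: removing the Taylor remainder.* Let $P_m$ be the Taylor polynomial of degree $k-1$ of $\mu$ at $x_m$. On the cell of $x_m$, we have $|\mu-P_m|\le C\ell^k$ and $P_m=H_m\phi$ for a matrix with $\|H_m\|\le C$.

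Put $e_n=\sqrt\epsilon\,\sigma^{-1}(\mu-P_m)(x_n)$ if step $n$ is accepted by some $m\in I$, and $e_n=0$ otherwise. Define
$$
\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(-\sum_ne_n\cdot Z_n-\frac12\sum_n|e_n|^2\Big).
$$
Each factor has conditional mean one, so the two measures agree on $\mathcal F_N$. Under $\tilde{\mathbb P}$, the vector $\tilde Z_n=Z_n+e_n$ is standard normal given $\mathcal F_n$. Also $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac12\mathbb E\sum|e_n|^2$, and at most $|I|L$ terms are nonzero. Pinsker's inequality gives
$$
\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le C\sqrt{|I|L\epsilon}\,\ell^k.\tag{A.1}
$$

*Step 2: independence of the signed noises.* Let $m\in I$ and $0\le l<L$. If $m$ accepts step $n$ with weight $w$ while $l_m=l$, put $W_{m,l}=\operatorname{sgn}(w)\tilde Z_n$. If this never happens, let $W_{m,l}$ be an auxiliary independent standard normal vector.

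Fix vectors $v_{m,l}$. Consider the product of
$$
\exp\big(\mathrm i\,v_{m,l}\cdot W_{m,l}+|v_{m,l}|^2/2\big)
$$
over the pairs $(m,l)$ filled at steps before $n$. This is a bounded $\tilde{\mathbb P}$-martingale, because the next pair and its sign are $\mathcal F_n$-measurable. Each auxiliary factor also has conditional mean one. The product over all pairs therefore has mean one given $\mathcal F_N$. So, under $\tilde{\mathbb P}$, the $W_{m,l}$ are independent standard normal vectors, independent of $\mathcal F_N$.

*Step 3: an ideal output.* Let $\tilde{\mathcal D}_I$ be the data set with second samples
$$
\tilde s_{m+1}=s_m+\epsilon\mu(x_m)+\sqrt\epsilon\,\sigma\sum_{l<L}hq^lW_{m,l}+q^{L/2}\zeta_m.
$$
Under $\tilde{\mathbb P}$ and given $\mathcal F_N$, these are independent Gaussians with the correct means. Their covariance is $(1-q^{2L})\epsilon\sigma\sigma^\top+q^LI$.

Relative to $\epsilon\sigma\sigma^\top$, this matrix has eigenvalues $z\ge h^2$ with $|z-1|\le Cq^L/\epsilon$. Each contributes $\frac12(z-1-\log z)\le(z-1)^2/(2z)$ to the KL divergence. Hence the $\tilde{\mathbb P}$-law of $\tilde{\mathcal D}_I$ is within total variation $C\sqrt{|I|}\,q^L/\epsilon$ of the law of $\mathcal D_I$.

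*Step 4: the actual output.* A step accepted by $m\in I$ satisfies $\Delta s_n=\epsilon H_m\phi(x_n)+\sqrt\epsilon\sigma\tilde Z_n$. Summing over these steps, $\sum w\phi(x_n)=\phi(x_m)-R_m$. Outside $\mathcal U$, therefore,
$$
\hat s_{m+1}=\tilde s_{m+1}-\epsilon H_mR_m,\qquad|R_m|\le q^L.
$$
Condition on everything except the $\zeta_m$. The two outputs are then Gaussian with covariance $q^LI$. Outside $\mathcal U$, their mean vectors differ by at most $C\sqrt{|I|}\,q^L$. Thus, under $\mathbb P$,
$$
\mathrm{TV}(\hat{\mathcal D}_I,\tilde{\mathcal D}_I)\le C\sqrt{|I|}\,q^{L/2}+\mathbb P(\mathcal U).
$$
Adding (A.1) and the bound of Step 3 finishes the proof. ∎

#### A.3 Completion of the algorithm

**Lemma A.2.** While a cell has an unfinished index, the points of that cell which would be accepted fill at least a fraction $4h^2$ of it.

*Proof.* Let $y=R_m/q^{l_m}$, so that $|y|\le1$. A point is accepted whenever
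$$
|y|^2-2h|\langle y,\phi\rangle|+h^2\le1-h^2.
$$
For $|y|\le1/2$ this always holds, since $h^2\le1/8$. Otherwise it holds when $f:=\langle y/|y|,\phi\rangle^2\ge4h^2$, because then $|\langle y,\phi\rangle|\ge h$. Since $f\le1$ and $\int f\,du\ge8h^2$, the set $\{f\ge4h^2\}$ has measure at least $4h^2$. ∎

The next two lemmas concern the periodic case. Let $\nu$ be the uniform probability measure on $(\mathbb R/2\pi\mathbb Z)^{d_s}\times\mathbb A$. Visits are counted modulo the period. Put $\tau=\lceil1/\epsilon\rceil$, so that $1\le\tau\epsilon\le2$.

**Lemma A.3.** For every starting point $x_0$ and measurable set $E$,
$$
\mathbb P(x_n\in E)\le C\epsilon^{-d_s/2}\nu(E)\quad(n\ge1),\qquad c\nu(E)\le\mathbb P(x_n\in E)\le C\nu(E)\quad(n\ge\tau).
$$

*Proof.* The first bound follows from the one-step Gaussian density and (A2). For the second, the Markov property and (A2) reduce the claim to bounds on the density of $s_\tau$ modulo the period.

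Put $y_i=\sigma^{-1}\Delta s_i/\sqrt\epsilon$ and $b_i=\sqrt\epsilon\sigma^{-1}\mu(x_i)$. The likelihood ratio against the driftless chain with the same policy is $e^X$, where $X=\sum_{i<\tau}(b_i\cdot y_i-|b_i|^2/2)$. So the density of $s_\tau-s_0$ at $z$ is $g(z)\mathbb E_ze^X$. Here $g$ is the $N(0,\tau\epsilon\sigma\sigma^\top)$ density, and $\mathbb E_z$ refers to the driftless chain conditioned on $s_\tau-s_0=z$.

Under this conditioning, $\bar y_i=(\tau-i)^{-1}\sum_{i\le n<\tau}y_n$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the vector $y_i-\bar y_i$ is centered Gaussian with covariance at most $I$. As $\sum|b_i|^2\le C$, the martingale $X_1=\sum b_i\cdot(y_i-\bar y_i)$ satisfies $\mathbb E_ze^{\pm2X_1}\le C$.

Next, $\bar y_i$ is Gaussian with mean $\sigma^{-1}z/(\tau\sqrt\epsilon)$ and covariance at most $I/(\tau-i)$. Hence $X_2=\sum b_i\cdot\bar y_i$ satisfies
$$
|X_2|\le C|z|+C\sum_{i<\tau}\sqrt{\frac{\epsilon}{\tau-i}}\;|W_i|,
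$$
where each $W_i$ is centered Gaussian with covariance at most $I$. The square roots sum to at most $3$. Jensen's inequality gives $\mathbb E_ze^{2|X_2|}\le Ce^{C|z|}$.

By Cauchy–Schwarz, $\mathbb E_ze^{\pm X}\le Ce^{C|z|}$. Since $\mathbb E_ze^X\ge1/\mathbb E_ze^{-X}$, the density lies between $cg(z)e^{-C|z|}$ and $Cg(z)e^{C|z|}$. Summing over translates by the period gives both bounds. ∎

**Lemma A.4.** Under (3) and (4), $\mathbb P(\mathcal U)\le CTe^{-c\log^2T}$.

*Proof.* Fix a cell and let $v\asymp\log^3T/T$ be its measure. For large $C_0$, Lemma A.3 and (4) imply:

$(\ast)$ After any stopping time, the conditional expected number of visits to the cell in the next $2\tau$ steps is at most $1/4$.

*Number of indices in the cell.* Let $S$ count the indices $m<N$ with $x_m$ in the cell. Let $S_i$ count the visits during $[i\tau,(i+1)\tau)$. By $(\ast)$, each visit is followed by another in the same block with conditional probability at most $1/4$. For $i\ge1$, Lemma A.3 gives $\mathbb P(S_i\ge1\mid\mathcal F_{(i-1)\tau})\le C\tau v$. Summing the geometric tails,
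$$
\mathbb E2^{S_0}\le3,\qquad\mathbb E[2^{S_i}\mid\mathcal F_{(i-1)\tau}]\le e^{C\tau v}\quad(i\ge1).
$$
Iterate this over the even and the odd blocks separately. Cauchy–Schwarz then gives
$$
\mathbb E2^{S/2}\le2e^{CNv}.\tag{A.2}
$$

*Number of acceptances.* The look-ahead contains at least $T/(4\tau)$ disjoint blocks of length $2\tau$ after time $N$. Call a block successful if the cell has no unfinished index at its start, or if the cell accepts a step during it.

Suppose the cell has an unfinished index at the start of a block, and condition on the past. Let $S'$ count the visits during the block to the current acceptance set. Lemmas A.2 and A.3 give $\mathbb ES'\ge c\tau v$. By $(\ast)$, $\mathbb ES'\le\frac54\mathbb P(S'\ge1)$. The acceptance set changes only when the cell accepts a step, so $S'\ge1$ implies success.

Each block thus succeeds with conditional probability at least $c\tau v$. By Chernoff's bound, there are at least $c_1Tv$ successes except with probability $e^{-cTv}$.

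*Conclusion.* All indices in the cell finish if there are at least $LS$ successes. By (A.2),
$$
\mathbb P(LS>c_1Tv)\le2\exp(CNv-cTv/L).
$$
For large $C_0$ this is at most $2e^{-c\log^2T}$, because $T\ge C_0N\log T$. A union bound over the $1/v\le CT$ cells proves the lemma. ∎

#### A.4 End of the proofs

Under (3) and (4), $q^{L/2}\le T^{-k-2}$ and $\epsilon\ge1/T$. Hence $q^{L/2}/\epsilon$ and $\mathbb P(\mathcal U)$ are both at most $CT^{-k-1}\le C\varrho_T$. Lemma A.1 becomes
$$
\mathrm{TV}(\hat{\mathcal D}_I,\mathcal D_I)\le C\sqrt{|I|}\,\varrho_T.
$$
Taking $|I|=1$ proves part 3 of Lemma 3.1. Taking $|I|=N$ proves (7), since applying the same randomized map to two laws cannot increase their total variation distance.

For part 2 of Theorem 3.5, choose $L$ large and then $\ell$ small, so that the first term in Lemma A.1 is as small as desired. Fix a cell with an unfinished index. At each visit to the recurrent bounded set, the next point is accepted in that cell with conditional probability bounded below. This follows from Lemma A.2, (A2) and the positivity of the Gaussian density. By the conditional Borel–Cantelli lemma, each of the countably many cells finishes almost surely. At most $N$ cells are occupied, so $\mathbb P(\mathcal U)\to0$ as $T\to\infty$. ∎

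### B Proof of Theorem 3.3

Put $b=\mathbb E[\hat F]-\mathbb E[F]$ and $A=(\mathbb V[\hat F]-\mathbb V[F])/\xi$. With $\hat G=\hat F-\nabla J$,
$$
b=\mathbb E\hat G-\mathbb EG,\qquad\xi A=\mathbb E[\hat G\hat G^\top]-\mathbb E[GG^\top]-bb^\top.
$$
By (B3), the entries of $G$, of $GG^\top$ and of their $\theta$-derivatives are bounded multiples of test functions in the definition of $\kappa$. Therefore
$$
|b|+\|A\|+|\nabla\cdot A|\le C\kappa.\tag{B.1}
$$

From now on, norms and inner products of functions are those of $L^2(p^\infty)$. We claim that for $f\in H^1(p^\infty)$,
$$
\|f\nabla J\|\le K\|f\|+3\beta^{-1}\|\nabla f\|.\tag{B.2}
$$
This is immediate in the first case of (B2). In the second case, take $f$ compactly supported. Integration by parts and $\beta\ge4K$ give
$$
\|f\nabla J\|^2=\beta^{-1}\!\int(f^2\Delta J+2f\nabla f\cdot\nabla J)\,p^\infty\le\tfrac14\|f\|^2+\tfrac12\|f\nabla J\|^2+4\beta^{-2}\|\nabla f\|^2.
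$$
This implies (B.2), and cutoffs with Fatou's lemma extend it to all $f$. Inequality (B.2) is what replaces compactness.

Let $u=p/p^\infty$ and $\hat u=\hat p/p^\infty$. Since $\nabla p^\infty=-\beta p^\infty\nabla J$, the weak form of the equation for $\hat p$ is
$$
\beta\frac d{dt}\langle\hat u,f\rangle=-\langle\nabla\hat u+\mathcal B\hat u,\nabla f\rangle,\qquad\mathcal Bf:=A\nabla f+(\beta b+\nabla\cdot A-\beta A\nabla J)f.
$$
The equation for $u$ is the same with $\mathcal B=0$. By (B.1) and (B.2), $\|\mathcal Bf\|\le C\kappa(\|\nabla f\|+\beta\|f\|)$. With a suitable constant in the definition of $\chi$, this gives
$$
\|\mathcal Bf\|^2\le\chi^2\big(\|\nabla f\|^2+\lambda\|f\|^2\big).\tag{B.3}
$$

As $\chi\le1/6$, both bilinear forms are bounded on $H^1(p^\infty)$, and they are coercive after adding a multiple of $\|f\|^2$. For such forms, Lions' theorem [3, Theorem 10.9] gives a unique solution for each $L^2$ initial value. The solution is continuous in $L^2$, locally square integrable in $H^1$, and obeys the energy identity. We understand (5) in this sense. Testing with $f=1$ shows that mass is conserved.

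Thus $e=\hat u-u$ has mean zero. From (B1) and (B.3),
$$
\|\mathcal Be\|\le\sqrt2\chi\|\nabla e\|\le\tfrac14\|\nabla e\|,\qquad\|\mathcal Bu\|^2\le\chi^2\big(2\|\nabla u\|^2+\lambda\big).
$$
The energy identities and Young's inequality yield
$$
\frac\beta2\frac d{dt}\|e\|^2=-\|\nabla e\|^2-\langle\mathcal Be+\mathcal Bu,\nabla e\rangle\le-\frac\lambda2\|e\|^2+2\chi^2\|\nabla u\|^2+\lambda\chi^2,
$$
$$
\frac\beta2\frac d{dt}\|u-1\|^2=-\|\nabla u\|^2.
$$
Let $\mathcal E=\|e\|^2+4\chi^2\|u-1\|^2$. Using (B1) once more, $\beta\mathcal E'\le-\lambda\mathcal E+2\lambda\chi^2$. Since $e(0)=0$, Grönwall's inequality gives
$$
\|\hat d(t)\|_*^2\le\mathcal E(t)\le4\chi^2\|p(0)-p^\infty\|_*^2\,e^{-\lambda t/\beta}+2\chi^2\big(1-e^{-\lambda t/\beta}\big).
$$
Taking square roots proves (6). ∎

### C Proofs of the lower bounds

#### C.1 Proof of Proposition 3.2

Put $n=T+1$, $y_i=\Delta s_i/\sqrt\epsilon$ and $X_i=\sum_{l<i}y_l$. We may assume $n\epsilon\le1/2$. Consider the following laws of $(y_0,\dots,y_{n-1})$:

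- $P_{\sin}$, from the first model;
- $P_{\rm mix}$, the equal mixture of the other two models;
- $P_{\rm lin}$, from the auxiliary model $\mu(s)=s$, $\sigma=1$.

Let $P_0$ be the Gaussian law with density proportional to $\exp(-\frac{1+\epsilon}2\sum y_i^2+\frac\epsilon2X_n^2)$. Its covariance is at most $2I$. Use the identity $2\sum_{i<n}X_iy_i=X_n^2-\sum y_i^2$. The densities of $P_{\rm lin}$ and $P_{\rm mix}$ relative to $P_0$ are then proportional to $e^{-W}$, where respectively
$$
W=\frac{\epsilon^2}2\sum_{i<n}X_i^2,\qquad W=\frac\epsilon2X_n^2-\log\cosh(\sqrt\epsilon X_n)\le\frac{\epsilon^2X_n^4}{12}.
$$
In both cases $W\ge0$, so the normalized density is at least $1-W$. The total variation distance to $P_0$ is therefore at most $\mathbb E_{P_0}W\le\epsilon^2n^2$.

Under $P_{\rm lin}$, each $s_i$ is centered Gaussian with variance at most $Cn\epsilon$. Hence
$$
\mathrm{KL}(P_{\rm lin}\|P_{\sin})=\frac\epsilon2\sum_{i<n}\mathbb E(s_i-\sin s_i)^2\le C\epsilon^4n^4.
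$$
Altogether, $\mathrm{TV}(P_{\sin},P_{\rm mix})\le C\epsilon^2n^2$.

Take the admissible test function $\Phi=\epsilon\sin(s_1/\sqrt\epsilon)\sin(s_1'/\sqrt\epsilon)$. For any borrowing rule, its means under $P_{\sin}$ and $P_{\rm mix}$ differ by at most $C\epsilon^3n^2$. Under US, its mean is $0$ in the first model and $\epsilon e^{-\sigma^2}\sin^2(\sqrt\epsilon\sigma^2)\ge c'\epsilon^2$ in each of the other two. So one of the models has $2\kappa\ge c'\epsilon^2-C\epsilon^3n^2$. The claim follows when $c$ is small. ∎

#### C.2 Proof of Proposition 3.4

Take $d_s=1$, $\mathbb A=\{\pm1\}$, $\mu(s,a)=a$ and $r=a\sin s$. Let both policies be uniform, and let $s_0$ be uniform on $[0,2\pi)$. Start with the family $Q=g\cos s$, $g\in\mathbb R$. Put
$$
\alpha=\gamma e^{-\epsilon\sigma^2/2},\qquad c_1=1-\alpha\cos\epsilon>0,\qquad c_2=\alpha\sin\epsilon>0.
$$
Then $\delta=(1-c_2g)\,a\sin s-c_1g\cos s$. The borrowed increment is independent of $(x_m,s_{m+1})$, so the borrowed factor $\partial_gj$ has conditional mean $-c_1\cos s_m$. Therefore
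$$
\mathbb E[F]=\tfrac12\big((c_1^2+c_2^2)g-c_2\big),\qquad\mathbb E[\hat F]=\tfrac12c_1^2g.
$$
These vanish at the distinct points $g_*=c_2/(c_1^2+c_2^2)$ and $0$.

Both variances are smooth and strictly positive in $g$. Let $v(g)$ be the variance of $F$, and reparametrize by $g'(\theta)=v(g)^{-1/2}$. Both gradients are multiplied by $g'$, so now $\mathbb V[F]\equiv1$. Let the parameter interval contain the preimages of $0$ and $g_*$ in its interior.

Both diffusions are uniformly elliptic on this interval. As $t\to\infty$, their densities converge in $L^1$ to stationary densities proportional to
$$
\frac1{\mathbb V[F]}\exp\Big(-\frac2\eta\int^\theta\frac{\mathbb E[F]}{\mathbb V[F]}\Big)
$$
and to the same expression with $\hat F$. As $\eta\to0$, these concentrate at the two distinct zeros, so their $L^1$ distance tends to $2$. Finally, $\|\hat d\|_*\ge\|\hat d\|_{L^1}$ by Cauchy–Schwarz. ∎

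#### C.3 Proof of Theorem 3.6

We use a prior of bumps with random signs, as in Assouad's method [5, 6]. A true second sample carries new information about the sign in its cell. A borrowed sample carries little, because the future rarely returns to that cell.

*The prior.* Take cells of side $\ell\asymp T^{-1/d}$ whose measure $v$ satisfies $vT\le c_0$, with $c_0$ chosen below. Fix a smooth function $\psi:(0,1)^d\to[0,1]$ with compact support and $\int\psi^2\ge1/2$. Put
$$
z=\min\{1/8,\ c\sqrt{N\epsilon}\,\ell^k\},\qquad\vartheta=z/\sqrt N.
$$
Give each cell $i$ an independent uniform sign $\omega_i$. On that cell, let the first coordinate of the drift be $\vartheta\epsilon^{-1/2}\omega_i\psi(u(x))$, and let the other coordinates vanish. For small $c$, (A1) holds with $B=1$.

Let $i_n$ be the cell of $x_n$ and $g_n=\psi(u(x_n))$. The first coordinate of $\Delta s_n/\sqrt\epsilon$ is $y_n=\vartheta\omega_{i_n}g_n+Z_n^{(1)}$. The likelihood factors over cells. Hence the posterior $\Pi$ given $\mathcal F_N$ and the posterior $\Pi'$ given $\mathcal F_{N+T}$ are product laws. Their means are $\tanh\Lambda_i$ and $\tanh\Lambda_i'$, where
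$$
\Lambda_i=\vartheta\sum_{n<N,\ i_n=i}g_ny_n,\qquad\Lambda'_i=\vartheta\sum_{n<N+T,\ i_n=i}g_ny_n.
$$
Separating the drift and martingale parts gives
$$
\sum_i\mathbb E\Lambda_i^2\le2\vartheta^4N^2+2\vartheta^2N\le4z^2.\tag{C.1}
$$

*The test.* For a data set, let $y'_m$ be the first coordinate of its second increment at $x_m$, divided by $\sqrt\epsilon$. Define
$$
f(\omega)=\sin\Big(N^{-1/2}\sum_{m<N}\omega_{i_m}g_my'_m\Big),\qquad\Psi=f(\omega)-\int f\,d\Pi.
$$
The statistic $\Psi$ is a function of $\omega$ and the data set, and $|\Psi|\le2$.

*Its mean under US.* Draw $\omega'$ from $\Pi$, independently of everything else given $\mathcal F_N$. Put
$$
U=\frac1N\sum_{m<N}g_m^2,\qquad U'=\frac1N\sum_{m<N}\omega_{i_m}\omega'_{i_m}g_m^2,\qquad -1\le U'\le U\le1.
$$
Integrating over the Gaussian second samples,
$$
\mathbb E\Psi=\mathbb E\big[e^{-U/2}(\sin zU-\sin zU')\big]\ge e^{-1/2}\cos(1)\,z\,\mathbb E[U-U'].
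$$
With zero drift, every $x_m$ is uniform modulo the period. By Pinsker's inequality, the law on $\mathcal F_N$ is within $z/2$ of the driftless law. So $\mathbb EU\ge1/2-z/2$.

Also $\mathbb E[\omega_i\omega_i'\mid\mathcal F_N]=\tanh^2\Lambda_i$, so (C.1) gives $\mathbb EU'\le4z^2$. As $z\le1/8$, we have $\mathbb E[U-U']\ge3/8$, and hence $\mathbb E\Psi\ge z/10$.

*Its mean under a borrowing rule.* Given the trajectory and the output of the rule, $\omega$ has law $\Pi'$. The function $f$ depends only on the signs in $\mathcal C=\{i_m:m<N\}$. By Pinsker's and Jensen's inequalities,
$$
\mathbb E\Psi=\mathbb E\int f\,d(\Pi'-\Pi)\le\Big(2\,\mathbb E\sum_{i\in\mathcal C}\mathrm{KL}(\Pi'_i\|\Pi_i)\Big)^{1/2}.
$$
Each divergence is at most its symmetrization, which equals $(\Lambda_i'-\Lambda_i)(\tanh\Lambda_i'-\tanh\Lambda_i)$. Inside the expectation we may replace $\tanh\Lambda_i'$ by $\omega_i$. The noise part of $\Lambda_i'-\Lambda_i$ has mean zero given $\omega$ and $\mathcal F_N$. Therefore
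$$
\mathbb E\sum_{i\in\mathcal C}\mathrm{KL}(\Pi'_i\|\Pi_i)\le2\vartheta^2\,\mathbb E\,\#\{N\le n<N+T:\ i_n\in\mathcal C\}.
$$
The cells in $\mathcal C$ are determined by $\mathcal F_{N-1}$ and have total measure at most $Nv$. By Lemma A.3, the expected count is at most $CNv(\tau\epsilon^{-d_s/2}+T)\le CNvT$. Thus $\mathbb E\Psi\le Cz\sqrt{vT}\le z/20$ when $c_0$ is small.

The two means differ by at least $z/20$. Since $|\Psi|\le2$, some choice of signs has $\mathrm{TV}(\hat{\mathcal D},\mathcal D)\ge z/80$. ∎
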